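\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,hyperref,natbib}
\usepackage[boxed]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\ts}{\textsc{TS}}

\begin{document}
\title{The Exact Regret of Thompson Sampling under Impairment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a bandit problem with impairment, an arm yields a reward only if the number of its recent plays reaches a random threshold. We ask what this constraint does to unmodified Thompson sampling. Suppose that the optimal arm is unique and that the smallest possible value of the threshold is $d\ge 2$. We show that the regret is then $\Theta(T^{1-1/d})$ on every instance with means in $(0,1)$, however large the gaps and however long the window. For almost all means we also find the leading constant, which is a fractional moment of an exponential functional of the log-likelihood ratio walk. When thresholds differ across arms, starvation of the optimal arm contributes a second exponent, and we determine it as well. When the optimal arm is not unique, the regret is linear. With a unique optimal arm, keeping each posterior sample until a reward accrues restores logarithmic regret.
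\end{abstract}

\section{Introduction}\label{sec:intro}

Thompson sampling (\ts) is one of the most widely used algorithms for the multi-armed bandit problem. It plays each arm with the posterior probability that the arm is optimal. For Bernoulli rewards it attains the logarithmic lower bound of \citet{lai1985}; see \citet{kaufmann2012} and \citet{agrawal2013}.

In advertising and in skill acquisition, an action may pay off only after it has been repeated. \citet{agrawal2018} model this as \emph{impairment}: a play of arm $j$ in round $t$ accrues its reward only if the number of plays of $j$ in a recent window reaches a random threshold $d_{t,j}$. They design phase-based algorithms for this model. Their motivation is an informal argument that standard methods, \ts{} among them, alternate too often between arms with nearly equal means.

That argument says nothing about well-separated arms. There \ts{} soon plays the best arm in almost every round, and one might expect impairment to cost only a constant factor. We therefore ask: \emph{what is the regret of unmodified \ts{} on a fixed impaired instance?}

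The answer is a power of the horizon $T$, for the following intuitive reason. Suppose that $d$ recent plays are needed and that \ts{} plays a suboptimal arm with a small probability $p$. The arm then causes regret at rate $p$, but it produces observations only at a rate of order $p^d$. Once the best arm is well estimated, $p$ can fall only through such observations. So $p$ stalls when $p^dT$ is about one, and the arm is played about $T^{1-1/d}$ times. This happens although the learner is told which rounds did not accrue and its Bayesian updates are exactly right. In contrast, \ts{} tolerates exogenous delays of its feedback well \citep{wu2022}.

\subsection{Our Results and Techniques}

Order the means as $\mu_1\ge\mu_2\ge\cdots$. Let $d_j\ge1$ be the smallest number of recent plays with which arm $j$ has a positive chance to accrue, and put
\begin{equation}\label{eq:alpha}
\rho=\frac{\log(1-\mu_1)}{\log(1-\mu_2)},\qquad
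\alpha=\max\Big\{\max_{j\ge2}\Big(1-\frac1{d_j}\Big),\;1-\frac{\rho}{d_1}\Big\}.
\end{equation}
Table~\ref{tab:results} lists our results. The polynomial rates have no hidden logarithmic factors. The exponent depends on each threshold distribution only through the \emph{bottom} of its support, whereas the guarantees of \citet{agrawal2018} are stated in terms of its mean or its maximum. The window length affects only the constant.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
Setting & Regret of \ts & Result\\
\hline
$\mu_1>\mu_2$, no impairment & $\Theta(\log T)$ & known\\
$\mu_1>\mu_2$, $\alpha=0$ & $O(\log^6T)$ & Theorem~\ref{thm:order}\\
$\mu_1>\mu_2$, $\alpha>0$ & $\Theta(T^{\alpha})$ & Theorem~\ref{thm:order}\\
$\mu_1>\mu_2$, all $d_j=d\ge2$, generic means & $\sim\mu_1\sum_{j\ge2}C_j\,T^{1-1/d}$ & Theorem~\ref{thm:constant}\\
$\mu_1=\mu_2$, threshold can exceed $1$ & $\Theta(T)$ & Theorem~\ref{thm:ties}\\
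\hline
\end{tabular}
\caption{Regret of Thompson sampling on a fixed instance.}\label{tab:results}
\end{table}

The proofs follow the posterior probability $g_n$ that a suboptimal arm with $n$ observations has a mean above $\mu_1$. We show that the wait for the next observation is nearly exponential, with rate proportional to $g_n^d$, and that $-\log g_n$ is a slowly perturbed random walk. Because the waits grow geometrically, the last few observations before $T$ account for almost all of the regret. A law of large numbers for $-\log g_n$ then gives the regret only up to a factor $T^{o(1)}$. We use an occupation bound to get the exact order and a renewal argument to get the constant.

\subsection{Related work}

Work on impairment has concentrated on designing algorithms. \citet{agrawal2020} add a wear-out effect to the model. \citet{malik2023} give nearly optimal worst-case guarantees for successive elimination in a broader class of problems that reward repetition. We know of no earlier regret analysis of \ts{} in these models.

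The closest qualitative result is due to \citet{boone2023}. In an unimpaired two-armed bandit, \ts{} eventually never plays the suboptimal arm twice within a window of fixed length. Under impairment such repeats are the only source of information, so the dynamics themselves change. \citet{fan2022} prove limit laws for unimpaired Gaussian \ts{} by sandwiching the times between suboptimal plays, and Lemma~\ref{lem:wait} adapts their coupling. \citet{kalvit2021} study unimpaired algorithms with tied arms, and \citet{guinet2023} study optimistic algorithms under censored feedback. Polynomial regret of \ts{} was known to arise from an unsuitable prior \citep{honda2014}.

The ratio $\rho$ is not new. \citet{fan2021} identify it as the exponent governing the regret \emph{tail} of asymptotically optimal Bernoulli algorithms, caused by an early underestimate of the best arm. We show when impairment makes that rare event dominate the \emph{expected} regret. Bounding the wait for the optimal arm by an inverse posterior tail is an idea of \citet{agrawal2012,agrawal2013}. Moments of exponential functionals like ours appear in the entrance laws of \citet{bertoin2002}, and Lemma~\ref{lem:perturbed} uses the method of nonlinear renewal theory \citep{lai1979}.

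\section{Problem Definition}\label{sec:def}

We use the model of \citet{agrawal2018}. There are $K\ge2$ arms with independent i.i.d.\ reward sequences in $[0,1]$ and means $1>\mu_1\ge\dots\ge\mu_K>0$. Let $\Delta_j=\mu_1-\mu_j$, and fix a window length $N\ge1$. Arm $j$ has i.i.d.\ thresholds $d_{t,j}\in\{0,\dots,\dmax\}$, with $\dmax\le N$, independent of everything else. Their law may depend on $j$. The arm $J_t$ played in round $t$ \emph{accrues} if
\[
\sum_{k=\max(t-N,1)}^{t}\ind[J_k=J_t]\;\ge\;d_{t,J_t}.
\]
In that case the learner receives and observes the reward $X_t$. Otherwise $X_t=0$, and the learner knows that the round did not accrue. Define
\[
d_j=\min\{k\ge1:\PP(d_{t,j}\le k)>0\},\qquad a_j=\PP(d_{t,j}\le d_j),\qquad \gamma_j=a_j\binom{N}{d_j-1}.
\]

Algorithm~\ref{alg:ts} is the version of \ts{} for bounded rewards given by \citet{agrawal2012}. For Bernoulli rewards and a uniform prior it samples from the exact posterior, because given the plays, accrual carries no information about the means.

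\begin{algorithm}[h]
\textbf{Initialization:} $n_j=S_j=0$ for every arm $j$.\\
\For{$t=1,2,\dots$}{
Draw $\theta_{t,j}\sim\mathrm{Beta}(1+S_j,\,1+n_j-S_j)$ independently for all $j$.\\
Play $J_t=\arg\max_j\theta_{t,j}$.\\
\If{the round accrues}{
Add $1$ to $n_{J_t}$, and add a $\mathrm{Bernoulli}(X_t)$ bit to $S_{J_t}$.}
}
\caption{Thompson sampling (\ts)}\label{alg:ts}
\end{algorithm}

The regret is $R_T=\mu_1T-\E\sum_{t\le T}X_t$. It differs by at most $N$ from the regret against the best constant policy. Let $M_j(T)$ be the number of plays of arm $j$ up to round $T$, let $n_j(t)$ be its number of accruals \emph{before} round $t$, and let $U_T$ be the number of rounds up to $T$ that do not accrue. Wald's identity gives
\begin{equation}\label{eq:regret}
R_T=\mu_1T-\sum_j\mu_j\E n_j(T+1)=\mu_1\E U_T+\sum_j\Delta_j\E n_j(T+1).
\end{equation}
After round $N$, a play of arm $1$ can fail to accrue only if at least two of the previous $N$ plays were of other arms. Hence
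\begin{equation}\label{eq:sandwich}
\Delta_2\,\E[T-n_1(T+1)]\;\le\;R_T\;\le\;N+(N+1)\sum_{j\ge2}\E M_j(T).
\end{equation}

\section{Impairment with a Unique Optimal Arm}\label{sec:order}

In this section we determine the order of $R_T$ when $\mu_1>\mu_2$.\\

\noindent\textbf{Notation}: The instance is fixed and $T\to\infty$. The letters $c$ and $C$ denote positive constants that depend on the instance and may change from line to line. We write $\kl$ for the Bernoulli relative entropy, and $b_{r,y}$ and $F_{r,y}$ for the mass and distribution functions of $\mathrm{Bin}(r,y)$.

We draw all the bits in advance. Let $Y=(Y_{j,n})$, where $Y_{j,n}\sim\mathrm{Bernoulli}(\mu_j)$ is the bit used at the $n$th accrual of arm $j$. Put $S_{j,n}=\sum_{k\le n}Y_{j,k}$ and $\hat\mu_{j,n}=S_{j,n}/n$, and let $\E_Y$ denote expectation given $Y$. The $\sigma$-field $\F_t$ is generated by $Y$ and the history before round $t$, and $\pi_{t,j}=\PP(J_t=j\mid\F_t)$.

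After $n$ accruals, the posterior of arm $j$ gives the interval $(y,1]$ the mass
\[
G_{j,n}(y)=F_{n+1,y}(S_{j,n}).
\]
This identity and Hoeffding's inequality give, for $n\ge1$ and $u\ge0$,
\begin{equation}\label{eq:post}
G_{j,n}(\hat\mu_{j,n}+u)\le e^{-2nu^2},\qquad 1-G_{j,n}(\hat\mu_{j,n}-u)\le e^{-2nu^2}.
\end{equation}
Comparing binomial terms gives, for $n\ge0$ and $0<y\le y'<1$,
\begin{equation}\label{eq:lip}
\Big(\frac{1-y'}{1-y}\Big)^{n+1}G_{j,n}(y)\le G_{j,n}(y')\le G_{j,n}(y),\qquad G_{j,n+1}(y)\ge(1-y)G_{j,n}(y).
\end{equation}
In particular $G_{j,n}(y)\ge(1-y)^{n+1}$. Since sample means form a reversed martingale, Hoeffding's inequality also has the maximal form
\begin{equation}\label{eq:max}
\PP\Big(\sup_{n\ge k}|\hat\mu_{j,n}-\mu_j|\ge u\Big)\le2e^{-2ku^2}.
\end{equation}

Let $\mu^*$ be the largest mean. When a suboptimal arm $j$ is fixed, we write
\[
g_n=G_{j,n}(\mu^*),\qquad L_n=-\log g_n,\qquad w_n=\sigma_{n+1}-\sigma_n,
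\]
where $\sigma_n$ is the round of its $n$th accrual and $\sigma_0=0$. Thus $n_j(t)=n$ exactly when $\sigma_n<t\le\sigma_{n+1}$.\\

\noindent\textbf{Accrual by Repetition}: The posteriors do not move between accruals. This gives a lower bound on the accrual rate of an arm that holds whatever the state of the other arms.

\begin{lemma}\label{lem:repeat}
Given $\F_t$, arm $j$ accrues in one of the rounds $t,\dots,t+d_j-1$ with probability at least $a_j\pi_{t,j}^{d_j}$. Consequently, for every $n$ and every positive function $p$ of $Y$,
\[
\E_Y\,\#\{t:\ n_j(t)=n,\ \pi_{t,j}\ge p\}\le(d_j/a_j)\,p^{-d_j}.
\]
\end{lemma}
\begin{proof}
From round $t$ until the next accrual, the plays can be taken to be independent draws from $(\pi_{t,i})_i$. With probability $a_j\pi_{t,j}^{d_j}$, the first $d_j$ draws all equal $j$ and $d_{t+d_j-1,j}\le d_j$. Then $j$ accrues in round $t+d_j-1$ at the latest. For the second claim, note that at most $d_j$ rounds $t$ have both $n_j(t)=n$ and an accrual of $j$ in $[t,t+d_j-1]$. Taking expectations gives $\E_Y\sum_ta_j\pi_{t,j}^{d_j}\ind[n_j(t)=n]\le d_j$.
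\end{proof}

\subsection{Analysis}

\begin{theorem}\label{thm:order}
Suppose that $\mu_1>\mu_2$, and let $\alpha\ge0$ be given by (\ref{eq:alpha}). If $\alpha>0$, the regret of \ts{} is $R_T=\Theta(T^\alpha)$. If $\alpha=0$, then $R_T=O(\log^6T)$. In both cases, for every $j\ge2$, almost surely
\begin{equation}\label{eq:as}
\frac{n_j(T)}{\log T}\to\frac{1}{d_j\,\kl(\mu_j,\mu_1)},\qquad \frac{\log M_j(T)}{\log T}\to1-\frac1{d_j}.
\end{equation}
\end{theorem}

By (\ref{eq:as}), \ts{} collects only a fraction $1/d_j$ of the observations that it would collect without impairment. The exponent $1-1/d_j$ shows on almost every run, while $1-\rho/d_1$ comes from rare runs. For example, if $\mu_1=0.6$, $\mu_2=0.5$, $d_1=2$ and no other arm is impaired, then $\alpha\approx0.34$.

\begin{corollary}
If $d_j=d\ge2$ for all arms, then $R_T=\Theta(T^{1-1/d})$ whenever $\mu_1>\mu_2$. The Bayesian regret of \ts{} under its own uniform prior is $\Omega(T^{1-1/d})$.
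\end{corollary}

The first claim holds because $\rho>1$, and the second follows by Fatou's lemma.

The proof of the theorem uses four lemmas. In the first two we allow arbitrary means in $[0,1)$ with $\mu^*>0$, including ties. We need this generality for the lower bound.

\begin{lemma}\label{lem:ratio}
Almost surely, every arm accrues infinitely often, and $\limsup_t\pi_{t,j}/g_{n_j(t)}\le1$ for each suboptimal arm $j$. If the optimal arm is unique, then $\pi_{t,j}/g_{n_j(t)}\to1$ almost surely.
\end{lemma}
\begin{proof}
Almost every $Y$ satisfies $|\hat\mu_{i,n}-\mu_i|\le n^{-1/3}$ for all $i$ and all large $n$. Condition on such a $Y$.

Fix $y'\in(\mu^*,1)$. By (\ref{eq:post}), $q=\prod_i\inf_n(1-G_{i,n}(y'))$ is positive. Since $\pi_{t,i}\ge q\,G_{i,n_i(t)}(y')$, Lemma~\ref{lem:repeat} shows that each value of $n_i(t)$ lasts for finitely many rounds. This proves the first claim.

Now fix $y\in(0,\mu^*)$ above all suboptimal means. By the first claim and (\ref{eq:post}), $G_{i,n_i(t)}(y)$ tends to $1$ for optimal arms and to $0$ for the others. So in all late rounds some optimal arm has $\pi_{t,i}\ge1/(2K)$. Apply Lemma~\ref{lem:repeat} to consecutive blocks of $N$ rounds and use the strong law for bounded martingale differences. We obtain $\eta>0$ such that, for all large $t$, some optimal arm has at least $\eta t$ accruals. Put $\epsilon_t=t^{-1/4}$. By (\ref{eq:post}), the sample of that arm lies within $\epsilon_t$ of $\mu^*$, except with conditional probability at most $\delta_t=2e^{-\eta\sqrt t/2}$. Hence
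\begin{equation}\label{eq:piup}
\pi_{t,j}\le G_{j,n_j(t)}(\mu^*-\epsilon_t)+\delta_t .
\end{equation}

For some $\kappa>0$ we have $G_{j,n}(y)\le e^{-\kappa n}$ for all large $n$. Therefore $\sum_t\pi_{t,j}\ind[n_j(t)\ge(2/\kappa)\log t]<\infty$, and the conditional Borel--Cantelli lemma gives $n_j(t)=O(\log t)$. By (\ref{eq:lip}), it follows that $G_{j,n_j(t)}(\mu^*\pm\epsilon_t)/g_{n_j(t)}\to1$ and that $\delta_t=o(g_{n_j(t)})$. With (\ref{eq:piup}), this proves the second claim. If the optimal arm is unique, we also have
\[
\pi_{t,j}\ge G_{j,n_j(t)}(\mu^*+\epsilon_t)\,(1-\delta_t)\prod_{i:\,\mu_i<\mu^*}\big(1-G_{i,n_i(t)}(\mu^*)\big),
\]
and the product tends to $1$.
\end{proof}

\begin{lemma}\label{lem:wait}
Fix a suboptimal arm $j$ and $\delta\in(0,1)$, and write $d=d_j$ and $\gamma=\gamma_j$. On a suitable probability space there are a constant $b$ and sequences $(E_n^-)$ and $(E_n^+)$, each i.i.d.\ standard exponential and independent of $Y$, with the following property. Almost surely, for all large $n$,
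\[
w_n\ge\frac{(1-\delta)E_n^-}{\gamma g_n^d},\qquad\text{and, if the optimal arm is unique,}\qquad w_n\le b+\frac{(1+\delta)E_n^+}{\gamma g_n^d}.
\]
\end{lemma}
\begin{proof}
Take independent uniform variables $V_{n,s}$ and independent copies $D_{n,s}$ of $d_{t,j}$, for $n\ge0$ and $s\ge1$, all independent of $Y$. In round $t=\sigma_n+s\le\sigma_{n+1}$, play arm $j$ with threshold $D_{n,s}$ if $V_{n,s}\le\pi_{t,j}$. Otherwise draw one of the other arms from its conditional law, using separate randomness. This process has the same law as the original one.

Call $s$ a \emph{$p$-success} if $V_{n,s}\le p$ and at least $D_{n,s}$ indices $s'\in[\max(s-N,1),s]$ have $V_{n,s'}\le p$. Let $v_n(p)$ be the first $p$-success. We claim that for every $\eta\in(0,1)$ there is $b$ such that, for all small $p$ and all $z\ge0$,
\begin{equation}\label{eq:scan}
e^{-(1+\eta)\gamma p^dz}\le\PP(v_n(p)>z)\le e^{-(1-\eta)\gamma p^d(z-b)}.
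\end{equation}

A $p$-success needs either $d-1$ earlier indices in the window with $V_{n,s'}\le p$ together with $D_{n,s}\le d$, or at least $d$ such earlier indices. So it has probability at most $\gamma p^d+O(p^{d+1})$. The events ``$s$ is not a $p$-success'' are decreasing in the independent variables $\ind[V_{n,s'}\le p]$ and $-D_{n,s'}$. By the inequality of \citet{harris1960}, their intersection has at least the product of their probabilities. This gives the lower bound in (\ref{eq:scan}).

For the upper bound, cut the indices into blocks of length $b>N$. Consider the event that exactly $d$ indices of a block have $V_{n,s'}\le p$, that the last of them, $s$, is not among the first $N$ of the block, that the others lie in $[s-N,s-1]$, and that $D_{n,s}\le d$. This event implies a $p$-success and has probability $(b-N)\gamma p^d(1-p)^{b-d}$. The blocks are independent, so taking $b$ large proves (\ref{eq:scan}).

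Almost surely $\sum_ng_n<\infty$, so for all large $n$ we have $V_{n,s}>2g_n$ for every $s\le N$. By Lemma~\ref{lem:ratio}, for all large $n$ we also have $\pi_{t,j}\le(1+\eta)g_n$ whenever $n_j(t)=n$. Then $j$ is not played in the $N$ rounds after $\sigma_n$, so its plays up to $\sigma_n$ do not count toward its next accrual. Additional plays of $j$ can only help $j$ to accrue, and hence $w_n\ge v_n((1+\eta)g_n)$. If the optimal arm is unique, the same monotonicity gives $w_n\le v_n((1-\eta)g_n)$ for all large $n$.

Given $Y$, each of these two bounding sequences has independent terms. Quantile coupling in (\ref{eq:scan}), with $\eta$ small in terms of $\delta$, produces $(E_n^-)$ and $(E_n^+)$.
\end{proof}

We now return to instances with $1>\mu_1>\mu_2$ and $\mu_K>0$. For a fixed $j\ge2$, define the log-likelihood ratio walk
\begin{equation}\label{eq:W}
W_n=S_{j,n}\log\frac{\mu_j}{\mu_1}+(n-S_{j,n})\log\frac{1-\mu_j}{1-\mu_1}.
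\end{equation}
Its drift is $\kl(\mu_j,\mu_1)$.

\begin{lemma}\label{lem:occupation}
For some constant $\kappa$, almost surely
\begin{equation}\label{eq:L}
L_n=W_n+n\,\kl(\hat\mu_{j,n},\mu_j)+\tfrac12\log n+\kappa+o(1).
\end{equation}
Moreover, $\sup_x\E\,\#\{n:L_n\in[x,x+1]\}<\infty$.
\end{lemma}
\begin{proof}
Let $n\to\infty$ and $s/n\to\mu_j$. The ratio $b_{n+1,\mu_1}(k-1)/b_{n+1,\mu_1}(k)$ increases with $k$. For $k=s-O(1)$ it tends to $r=\frac{\mu_j(1-\mu_1)}{\mu_1(1-\mu_j)}<1$. Dominated convergence and Stirling's formula give
\begin{equation}\label{eq:stirling}
F_{n+1,\mu_1}(s)\sim\frac{b_{n+1,\mu_1}(s)}{1-r}\sim e^{-\kappa}n^{-1/2}e^{-n\,\kl(s/n,\mu_1)}.
\end{equation}
Since $n\,\kl(\hat\mu_{j,n},\mu_1)=W_n+n\,\kl(\hat\mu_{j,n},\mu_j)$, this proves (\ref{eq:L}).

In the same limit, the first equivalence in (\ref{eq:stirling}) shows that $g_{n+1}/g_n$ tends to $\mu_1/\mu_j$ if $Y_{j,n+1}=1$, and to $(1-\mu_1)/(1-\mu_j)$ otherwise. Also $\sqrt{\mu_1\mu_j}+\sqrt{(1-\mu_1)(1-\mu_j)}<1$. So there is $\eta>0$ such that
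\[
\E\big[\sqrt{g_{n+1}}\mid Y_{j,1},\dots,Y_{j,n}\big]\le(1-\eta)\sqrt{g_n}
\]
whenever $n\ge1/\eta$ and $|\hat\mu_{j,n}-\mu_j|\le\eta$. Call such an $n$ typical. The expected number of atypical $n$ is finite.

Consider $Q_n=\min\{1,e^{(x-L_n)/2}\}\in[0,1]$. Its conditional drift is at most $1$ at an atypical $n$ and at most $0$ at a typical $n$. It is at most $-\eta e^{-1/2}$ at a typical $n$ with $L_n\in[x,x+1]$. Summing the drifts bounds the expected number of indices of the last kind, uniformly in $x$.
\end{proof}

The last lemma bounds the chance that the optimal arm looks poor.

\begin{lemma}\label{lem:tail}
Let $\rho(y)=\log(1-\mu_1)/\log(1-y)$. Uniformly for $y$ in a compact subset of $(0,\mu_1)$ and for $0<u\le1/3$,
\[
\sum_{n\ge0}\PP\big(G_{1,n}(y)\le u\big)\le Cu^{\rho(y)}.
\]
\end{lemma}
\begin{proof}
We split the sum by the value $s$ of $S_{1,n}$. Let $r$ be the least integer with $F_{r,y}(s)\le u$. The $(s+1)$th success occurs at trial $n+1$ with probability $\mu_1b_{n,\mu_1}(s)$. So the contribution of $s$ is
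\[
\sum_{n\ge r-1}b_{n,\mu_1}(s)=\frac{F_{r-1,\mu_1}(s)}{\mu_1}\le\frac{F_{r,\mu_1}(s)}{\mu_1(1-\mu_1)}.
\]
We have $F_{r,y}(\lceil ry\rceil)\ge1/2$ \citep{kaas1980}, so $x=s/r$ is less than $y$.

The function $h(x)=\kl(x,\mu_1)-\rho(y)\kl(x,y)$ has $h''(x)=(1-\rho(y))/(x(1-x))<0$, with $h(0)=0$ and $h(y)=\kl(y,\mu_1)$. Thus $h(x)\ge x\,\kl(y,\mu_1)$. Next, $s$ is a mode of $\mathrm{Bin}(r,x)$, and by Markov's inequality this law puts mass at least $1/2$ on $\{0,\dots,2s\}$. Hence
\[
u\ge b_{r,y}(s)=b_{r,x}(s)\,e^{-r\,\kl(x,y)}\ge\frac{e^{-r\,\kl(x,y)}}{4s+2}.
\]
The Chernoff bound now gives
\[
F_{r,\mu_1}(s)\le e^{-r\,\kl(x,\mu_1)}\le e^{-s\,\kl(y,\mu_1)}\big((4s+2)u\big)^{\rho(y)}.
\]
Summing over $s\ge0$ proves the lemma.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:order}:} We begin with the upper bound. Put
\[
\ell=\log T,\qquad \epsilon=\ell^{-2},\qquad m=\lceil\ell^6\rceil,\qquad \beta_T=\ell^6+T^{1-\rho/d_1}.
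\]
Let $\mathcal G$ be the event that every arm $i$ satisfies $|\hat\mu_{i,n}-\mu_i|\le\epsilon/2$ for all $n\ge m$, and $|\hat\mu_{i,n}-\mu_i|\le\Delta_2/2$ for all $n\ge\ell^2$. By (\ref{eq:max}), $\PP(\mathcal G^c)=O(1/T)$. On $\mathcal G$ and for large $T$, (\ref{eq:post}) gives the following.
\begin{itemize}
\item[(i)] If $n_i(t)\ge m$, then each of $\theta_{t,i}>\mu_i+\epsilon$ and $\theta_{t,i}<\mu_i-\epsilon$ has conditional probability at most $T^{-3}$.
\item[(ii)] If $j\ge2$ and $n\ge\ell^2$, then $G_{j,n}(\mu_1-\epsilon)\le T^{-3}$.
\end{itemize}

Call round $t$ \emph{settled} if every arm with $n_i(t)<m$ has $\pi_{t,i}<1/(4K)$. Consider a settled round on $\mathcal G$, and let $y$ satisfy $y\ge\mu_i+\epsilon$ for all arms with $n_i(t)\ge m$. The largest sample exceeds $y$ only if an arm with fewer than $m$ accruals is played, or one of the remaining arms has a sample above $y$. This has conditional probability at most $1/4+KT^{-3}\le1/2$. The samples are independent, so
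\begin{equation}\label{eq:settled}
\pi_{t,j}\ge\tfrac12G_{j,n_j(t)}(y)\qquad\text{for every arm }j.
\end{equation}
We divide the rounds $t\le T$ into four cases.\\

\noindent\textbf{Case (a)} \textit{The event $\mathcal G$ fails.}\\
The expected number of such rounds is $O(1)$.\\

\noindent\textbf{Case (b)} \textit{$\mathcal G$ holds and the round is not settled.}\\
Apply Lemma~\ref{lem:repeat} with $p=1/(4K)$ to every arm and every $n<m$. The expected number of such rounds is $O(m)$.\\

\noindent\textbf{Case (c)} \textit{$\mathcal G$ holds, the round is settled, and $n_1(t)<m$.}\\
Here (\ref{eq:settled}) holds with $y=\mu_2+\epsilon$. By Lemmas~\ref{lem:repeat} and~\ref{lem:tail}, the expected number of such rounds is at most
\begin{align*}
C\sum_{n<m}\E\min\{T,G_{1,n}(y)^{-d_1}\}&\le Cm+C\int_{3^{d_1}}^T\sum_n\PP\big(G_{1,n}(y)\le z^{-1/d_1}\big)\,dz\\
&\le Cm+C\int_1^Tz^{-\rho(y)/d_1}\,dz.
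\end{align*}
Since $\rho(y)=\rho-O(\ell^{-2})$, the last integrand is at most $2z^{-\rho/d_1}$ for large $T$. The bound is therefore $O(\beta_T)$.\\

\noindent\textbf{Case (d)} \textit{$\mathcal G$ holds, the round is settled, and $n_1(t)\ge m$.}\\
Call these rounds \emph{regular}. By the first three cases, the expected number of irregular rounds is $O(\beta_T)$. Fix $j\ge2$ and write $n=n_j(t)$. In a regular round, (i) and (\ref{eq:settled}) give
\[
\tfrac12G_{j,n}(\mu_1+\epsilon)\le\pi_{t,j}\le G_{j,n}(\mu_1-\epsilon)+T^{-3}.
\]
Using (\ref{eq:lip}) when $n<\ell^2$ and (ii) otherwise, we get
\begin{equation}\label{eq:regular}
\pi_{t,j}\le C\max\{g_n,T^{-2}\},\qquad\text{and}\qquad \pi_{t,j}\ge c\,g_n\ \text{ if }g_n\ge T^{-2}.
\end{equation}
Let $T^{-2}\le u\le1/2$. By (\ref{eq:regular}) and Lemma~\ref{lem:repeat},
\begin{align}
\E\sum_{t\text{ regular}}\pi_{t,j}\ind[g_{n_j(t)}<u]&\le CuT,\label{eq:low}\\
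\E\sum_{t\text{ regular}}\pi_{t,j}\ind[g_{n_j(t)}\ge u]&\le C\,\E\sum_ng_n^{1-d_j}\ind[g_n\ge u]\le
\begin{cases}Cu^{1-d_j},&d_j\ge2,\\ C\log(1/u),&d_j=1.\end{cases}\label{eq:high}
\end{align}
The last step applies Lemma~\ref{lem:occupation} to unit intervals covering $[0,\log(1/u)]$. Taking $u=T^{-1/d_j}$ and adding the irregular rounds yields
\begin{equation}\label{eq:Mj}
\E M_j(T)=O(T^{1-1/d_j}+\beta_T).
\end{equation}
With (\ref{eq:sandwich}), this proves both upper bounds.\\

\noindent\textit{Lower bounds.} In the general setting of Lemma~\ref{lem:wait}, let $\nu$ be the first $n$ with $\gamma_jTg_n^{d_j}\le1$. Then $\nu$ is a function of $Y$, and $\nu\to\infty$ with $T$. Taking $\delta=1/2$ in that lemma gives
\begin{equation}\label{eq:barrier}
\PP\big(n_j(T+1)\le\nu\big)\ge\PP(w_\nu>T)\ge\PP(E_\nu^->2)-o(1)=e^{-2}-o(1).
\end{equation}

First apply this to an arm $j\ge2$ of our instance. By (\ref{eq:lip}), $g_n\ge(1-\mu_1)(\gamma_jT)^{-1/d_j}$ for all $n\le\nu$. By Lemma~\ref{lem:ratio}, with probability $1-o(1)$ we have $\pi_{t,j}\ge g_{n_j(t)}/2$ for all $t\ge T/2$. Hence $\E M_j(T)=\E\sum_{t\le T}\pi_{t,j}\ge cT^{1-1/d_j}$, and (\ref{eq:sandwich}) gives $R_T\ge cT^{1-1/d_j}$.

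Next apply (\ref{eq:barrier}) to arm $1$ in the modified instance in which all of its bits are zero. There $\mu^*=\mu_2$ and $g_n=(1-\mu_2)^{n+1}$. So $\nu=O(\log T)$ is deterministic, and $(1-\mu_2)^\nu>(\gamma_1T)^{-1/d_1}$. The event $\{n_1(T+1)\le\nu\}$ involves only the first $\nu$ bits of arm $1$. In the original instance these bits are all zero with probability
\[
(1-\mu_1)^\nu=(1-\mu_2)^{\rho\nu}\ge(\gamma_1T)^{-\rho/d_1}.
\]
Thus $\PP(n_1(T+1)\le\nu)\ge cT^{-\rho/d_1}$ in the original instance, and (\ref{eq:sandwich}) gives $R_T\ge cT^{1-\rho/d_1}$.\\

\noindent\textit{Almost sure limits.} Let $I=\kl(\mu_j,\mu_1)$. By (\ref{eq:L}), $L_n/n\to I$. Also $\log E_n^\pm=o(n)$ almost surely, so Lemma~\ref{lem:wait} gives $n^{-1}\log w_n\to d_jI$, and hence $n^{-1}\log\sigma_n\to d_jI$. This is the first limit in (\ref{eq:as}). With Lemma~\ref{lem:ratio} it implies $\pi_{t,j}=t^{-1/d_j+o(1)}$. Since $M_j(T)\to\infty$, the conditional Borel--Cantelli lemma gives $M_j(T)\sim\sum_{t\le T}\pi_{t,j}$, and the second limit follows.\hfill$\square$

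\subsection{Learning without Resampling}

The polynomial regret comes from discarding a sampled arm before it has produced an observation. The following simple reduction confirms this.

\begin{lemma}
Modify Algorithm~\ref{alg:ts} so that it draws new samples only in the first round and after rounds that accrue. If $\mu_1>\mu_2$, then $R_T=O(\log T)$.
\end{lemma}
\begin{proof}
The successive draws form a run of \ts{} on the unimpaired instance. Let $\tilde M_j$ count the choices of arm $j$ among its first $T$ draws. The plays split into at most $1+2\sum_{j\ge2}\tilde M_j$ maximal stretches of a single arm, and at most $\dmax$ rounds of each stretch fail to accrue. By (\ref{eq:regret}), $R_T\le\dmax+\sum_{j\ge2}(\Delta_j+2\dmax)\E\tilde M_j$. Finally, $\E\tilde M_j=O(\log T)$ for every suboptimal arm \citep{agrawal2012}.
\end{proof}

\section{The Leading Constant}\label{sec:constant}

Without impairment, $\E M_j(T)\sim\log T/\kl(\mu_j,\mu_1)$. We now find the counterpart of this formula. For $j\ge2$, let $W$ be the walk (\ref{eq:W}), let $E_0,E_1,\dots$ be i.i.d.\ standard exponential variables independent of $Y$, and set
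\[
Z_j=\sum_{k\ge0}E_k\,e^{-d_jW_k}.
\]
The series converges almost surely because $W$ has positive drift. Since $Z_j\ge E_0$, we have $0<\E[Z_j^{-(1-1/d_j)}]\le\Gamma(1/d_j)$.

Call arm $j$ \emph{non-arithmetic} if the ratio of the two step sizes in (\ref{eq:W}) is irrational. For a given $\mu_1$ this excludes only countably many values of $\mu_j$.

\subsection{Analysis}

\begin{theorem}\label{thm:constant}
Suppose that $\mu_1>\mu_2$, that $d:=\max_{j\ge2}d_j\ge2$, and that $d_1<\rho d$. Suppose also that every arm $j\ge2$ with $d_j=d$ is non-arithmetic. Then for each such arm
\[
\lim_{T\to\infty}\frac{\E M_j(T)}{T^{1-1/d}}=C_j:=\frac{\E\big[Z_j^{-(1-1/d)}\big]}{(d-1)\,\gamma_j^{1/d}\,\kl(\mu_j,\mu_1)},
\]
and
\[
\lim_{T\to\infty}\frac{R_T}{T^{1-1/d}}=\mu_1\sum_{j\ge2:\,d_j=d}C_j.
\]
\end{theorem}

The condition $d_1<\rho d$ holds automatically when all arms share one threshold law. A suboptimal play costs $\mu_1$ rather than $\Delta_j$, because almost none of these plays accrue. The window enters only through the factor $\binom{N}{d-1}^{-1/d}$.

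We first compute the limit when the waits are exactly exponential and $L$ is replaced by $W$. We then restore $L$, and finally the true waits. We use the renewal theorem in the following form.

\begin{lemma}\label{lem:renewal}
\textbf{Renewal theorem on the line} \citep[Section XI.9]{feller1971}. Let $W$ be a random walk whose steps have finite mean $I>0$ and are not supported on $\lambda\mathbb Z$ for any $\lambda>0$. Let $h$ be continuous with compact support. Then $\sum_n\E h(W_n-x)$ is bounded in $x$, and it tends to $I^{-1}\int h$ as $x\to+\infty$.
\end{lemma}

Fix an arm $j$ as in the theorem, and write $I=\kl(\mu_j,\mu_1)$, $\gamma=\gamma_j$ and $Z=Z_j$. Fix $H\ge1$ and a continuous $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-H,H]$ and vanishes outside $[-H-1,H+1]$. Put $f(u)=e^{(d-1)u}\phi(u)$. For a real sequence $z=(z_n)$, let $\tau_n(z)=\sum_{k<n}E_ke^{dz_k}$ and
\begin{equation}\label{eq:Psi}
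\Psi(z)=\sum_ne^{-z_n}\phi(z_n)\,\E_E\big[\tau_{n+1}(z)\wedge1-\tau_n(z)\wedge1\big]=\sum_nf(z_n)\,\PP_E\big(\tau_{n+1}(z)\le1\big).
\end{equation}
The subscript $E$ means that only the exponential variables are averaged. The two expressions agree because $\E\min\{aE_n,v\}=a\,\PP(aE_n\le v)$ for $a>0$ and $v\ge0$. The first expression shows that $0\le\Psi\le e^{H+1}$.

\begin{lemma}\label{lem:walk}
As $x\to\infty$,
\[
\E\Psi\big((W_n-x)_n\big)\to\Psi_\infty:=\frac1I\,\E\int f(u)\,\ind[e^{du}Z\le1]\,du.
\]
\end{lemma}
\begin{proof}
Let $Z'_n=\sum_{k=1}^nE_ke^{-dW_k}$, so that $Z=E_0+Z'_\infty$. Reversing the order of the first $n$ steps and of $E_0,\dots,E_n$ shows that $(W_n,\tau_{n+1}(W-x))$ has the same law as $(W_n,e^{d(W_n-x)}(E_0+Z'_n))$. Hence
\[
\E\Psi(W-x)=\E\sum_nh(W_n-x,Z'_n),\qquad\text{where}\quad h(u,v)=f(u)\,\PP(E_0\le e^{-du}-v).
\]
The function $h$ is bounded and continuous, is Lipschitz in $v$, and vanishes for $|u|>H+1$.

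Let $O_x=\#\{n:|W_n-x|\le H+1\}$. By Lemma~\ref{lem:renewal}, $\sup_x\E O_x<\infty$. The Markov property then gives $\E O_x^2\le2(\sup_{x'}\E O_{x'})^2$. Fix an integer $r$. The terms with $n<r$ vanish for large $x$, since the steps are bounded. Replacing $Z'_n$ by $Z'_r$ in the other terms changes the expectation by at most
\[
C\,\E\big[O_x\min\{1,Z'_\infty-Z'_r\}\big].
\]
By Cauchy--Schwarz, this tends to $0$ as $r\to\infty$, uniformly in $x$.

After the replacement, condition on $(W_r,Z'_r)$ and apply Lemma~\ref{lem:renewal} to the rest of the walk. By bounded convergence, the limit as $x\to\infty$ is $I^{-1}\E\int h(u,Z'_r)\,du$. This tends to $\Psi_\infty$ as $r\to\infty$.
\end{proof}

\begin{lemma}\label{lem:perturbed}
As $x\to\infty$, $\E\Psi\big((L_n-x)_n\big)\to\Psi_\infty$.
\end{lemma}
\begin{proof}
Let $k_0=\lfloor x/I-x^{2/3}\rfloor$ and $k_1=\lceil x/I+x^{2/3}\rceil$. Put $z_n=L_n-x$ for $n\ge0$, and $z'_n=z_{k_0}+W_n-W_{k_0}$ for $n\ge k_0$. Fix $\eta\in(0,1)$. We claim that the following hold with probability tending to $1$:
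\begin{itemize}
\item[(i)] $z_n<-H-1$ for all $n<k_0$, and $\sum_{n<k_0}e^{dz_n}\le\eta$;
\item[(ii)] $z_n>H+1$ and $z'_n>H+1$ for all $n>k_1$;
\item[(iii)] $|z_n-z'_n|\le\eta$ for $k_0\le n\le k_1$.
\end{itemize}

Let $Q_n=S_{j,n}-n\mu_j$. Almost surely $Q_n=O(n^{3/5})$, so by (\ref{eq:L}) both $L_n$ and $W_n$ equal $In+O(n^{3/5})$. This gives (i) and (ii), and also $z_{k_0}\to-\infty$. By Taylor expansion,
\[
n\,\kl(\hat\mu_{j,n},\mu_j)=\frac{Q_n^2}{2n\mu_j(1-\mu_j)}+o(1)\qquad\text{almost surely}.
\]
We have $Q_{k_0}=O_\PP(x^{1/2})$, and Kolmogorov's inequality gives $\max_{k_0\le n\le k_1}|Q_n-Q_{k_0}|=O_\PP(x^{1/3})$. So $Q_n^2/n$ varies by $O_\PP(x^{-1/6})$ over $[k_0,k_1]$, while $\log n$ varies by $o(1)$. Now (iii) follows from (\ref{eq:L}).

Assume (i)--(iii). Only indices $n\in[k_0,k_1]$ with $|z'_n|\le H+2$ contribute to $\Psi(z)$ or $\Psi(z')$. For such an $n$, the variable $\xi=\sum_{k=k_0}^nE_ke^{dz'_k}$ has, given $Y$, a density bounded by $e^{d(H+2)}$. Moreover,
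\[
e^{-d\eta}\xi\le\tau_{n+1}(z)\le\tau_{k_0}(z)+e^{d\eta}\xi,\qquad \PP_E\big(\tau_{k_0}(z)>\sqrt\eta\big)\le\sqrt\eta.
\]
Therefore $|\PP_E(\tau_{n+1}(z)\le1)-\PP_E(\xi\le1)|\le C\sqrt\eta$. As $f$ is uniformly continuous, the second expression in (\ref{eq:Psi}) gives
\[
|\Psi(z)-\Psi(z')|\le\omega(\eta)\,\#\{n:|z'_n|\le H+2\},
\]
where $\omega(\eta)\to0$ as $\eta\to0$. The count has bounded expectation by Lemma~\ref{lem:renewal}. So $\Psi(z)-\Psi(z')\to0$ in probability, and also in mean because $\Psi$ is bounded.

Given $z_{k_0}$, the sequence $z'$ is a copy of $W$ started at $z_{k_0}$. Lemma~\ref{lem:walk} and bounded convergence give $\E\Psi(z')\to\Psi_\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:constant}:} The assumption $d_1<\rho d$ means that $\beta_T=o(T^{1-1/d})$. Put $x=d^{-1}\log(\gamma T)$ and $z_n=L_n-x$, so that
\[
g_n=(\gamma T)^{-1/d}e^{-z_n},\qquad \frac1{\gamma g_n^d}=Te^{dz_n}.
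\]

\noindent\textit{Step 1: truncation.} Apply (\ref{eq:low}) with $u=e^{-H}(\gamma T)^{-1/d}$ and (\ref{eq:high}) with $u=e^{H}(\gamma T)^{-1/d}$. This gives
\begin{equation}\label{eq:trunc}
0\le\E M_j(T)-\E\sum_{t\le T}\pi_{t,j}\,\phi(z_{n_j(t)})\le Ce^{-H}T^{1-1/d}+O(\beta_T),
\end{equation}
where $C$ does not depend on $H$. In Steps 2 and 3 the constants may depend on $H$.\\

\noindent\textit{Step 2: replacing the play probabilities.} Let
\[
B_T=\sum_{t\le T}g_{n_j(t)}\,\phi(z_{n_j(t)})=\sum_ng_n\,\phi(z_n)\,(\sigma_{n+1}\wedge T-\sigma_n\wedge T).
\]
Then $B_T\le CT^{1-1/d}$ deterministically. Since $g_n\ge(1-\mu_1)^{n+1}$, only rounds $t\ge c\log T$ have $\phi(z_{n_j(t)})\ne0$. By Lemma~\ref{lem:ratio}, the ratio $\pi_{t,j}/g_{n_j(t)}$ tends to $1$ uniformly over these rounds, almost surely. By (\ref{eq:regular}), the ratio is at most $C$ in those that are regular. Bounded convergence, with $O(\beta_T)$ for the irregular rounds, gives
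\[
\E\sum_{t\le T}\pi_{t,j}\,\phi(z_{n_j(t)})=\E B_T+o(T^{1-1/d}).
\]

\noindent\textit{Step 3: replacing the waits.} Fix $\delta$ and sum the inequalities of Lemma~\ref{lem:wait}. There is an almost surely finite $\Lambda$, not depending on $T$, such that for all $n$,
\[
(1-\delta)T\tau_n^--\Lambda\le\sigma_n\le(1+\delta)T\tau_n^++bn+\Lambda.
\]
Here $\tau_n^\pm$ is $\tau_n(z)$ formed with the sequence $E^\pm$. Consequently
\[
\Big|\tfrac1T\E_Y[\sigma_n\wedge T]-\E_E[\tau_n(z)\wedge1]\Big|\le\delta+\frac{bn+\E_Y[\Lambda\wedge T]}{T}.
\]
Let $e_T$ be the maximum of the left side over $n\le\ell^2+1$. As $\delta$ is arbitrary, $e_T\to0$ for almost every $Y$. Since $L_n/n\to I$, for large $T$ only indices $n\le\ell^2$ have $\phi(z_n)\neq0$. The first expression in (\ref{eq:Psi}) then gives
\[
\Big|T^{-(1-1/d)}\E_YB_T-\gamma^{-1/d}\Psi(z)\Big|\le Ce_T\,\#\{n:|z_n|\le H+1\}.
\]
By Lemma~\ref{lem:occupation}, the right side tends to $0$ in probability. The left side is bounded, so Lemma~\ref{lem:perturbed} yields $T^{-(1-1/d)}\E B_T\to\gamma^{-1/d}\Psi_\infty$. As $H\to\infty$,
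\[
\Psi_\infty\to\frac1I\,\E\int_{-\infty}^{-(\log Z)/d}e^{(d-1)u}\,du=\frac{\E[Z^{-(1-1/d)}]}{(d-1)I}.
\]
Together with (\ref{eq:trunc}), this proves the limit for $\E M_j(T)$.\\

\noindent\textit{Step 4: from plays to regret.} Let $U'_T$ count the plays of arm $1$ that do not accrue. By (\ref{eq:regret}),
\[
R_T=\mu_1\sum_{i\ge2}\E M_i(T)+\mu_1\E U'_T-\sum_{i\ge2}\mu_i\E n_i(T+1).
\]
By (\ref{eq:Mj}), arms with $d_i<d$ contribute $o(T^{1-1/d})$ to the first sum. In the last sum, arm $i$ accrues at most once for each $n$ with $G_{i,n}(\mu_1)\ge T^{-2}$. By Lemma~\ref{lem:occupation} there are $O(\log T)$ such $n$ in expectation. With (\ref{eq:low}) at $u=T^{-2}$, this gives $\E n_i(T+1)=O(\beta_T)$.

It remains to bound $\E U'_T$. Call a suboptimal play \emph{close} if another suboptimal play occurred in the preceding $N$ rounds. By the remark before (\ref{eq:sandwich}), $U'_T\le N+N\cdot\#\{\text{close plays}\}$. Fix a small $u>0$. In expectation, irregular rounds contribute $O(\beta_T)$ close plays. By (\ref{eq:high}), regular plays of an arm $i$ with $G_{i,n_i(t)}(\mu_1)\ge u$ contribute an amount that is bounded in $T$. In the other regular rounds $\pi_{t,i}\le Cu$, and at most $N\sum_{i\ge2}M_i(T)$ rounds have a suboptimal play among the preceding $N$. So these rounds contribute at most $CuT^{1-1/d}$. As $u$ is arbitrary, $\E U'_T=o(T^{1-1/d})$.\hfill$\square$

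\section{Multiple Optimal Arms}\label{sec:ties}

When arms are tied, the failure anticipated by \citet{agrawal2018} does occur. This needs proof, because impairment slows down the learning of a rarely played arm and could in principle lock \ts{} onto one of the optimal arms.

\begin{theorem}\label{thm:ties}
If $\mu_1=\mu_2$ and $\PP(d_{t,1}\ge2)>0$, then $R_T=\Theta(T)$.
\end{theorem}
\begin{proof}
Let $\mathcal O$ be the set of optimal arms, and define
\[
A_k=1+2^{k/2}\max_{i\in\mathcal O}\sup_{n\ge2^k}|\hat\mu_{i,n}-\mu_1|,\qquad y_k=\mu_1+2A_k2^{-k/2}.
\]
By (\ref{eq:max}), $\PP(A_k\ge1+u)\le2Ke^{-2u^2}$. In particular $y_k\to\mu_1$ almost surely. For $i\in\mathcal O$ and $n\ge2^k$,
\[
2\cdot2^{-k/2}\le y_k-\hat\mu_{i,n}\le3A_k2^{-k/2}.
\]
Hence there is an almost surely finite $k_0=k_0(Y)$ such that, for $k\ge k_0$ and these $i$ and $n$,
\[
c\exp(-CA_k^2n2^{-k})\le G_{i,n}(y_k)\le\tfrac12.
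\]
The upper bound is (\ref{eq:post}). For the lower bound, add up the last $\lfloor\sqrt n\rfloor$ terms of $F_{n+1,y_k}(S_{i,n})$, using $b_{r,y}(s)\ge cr^{-1/2}e^{-r\,\kl(s/r,y)}$ and $\kl(x,y)\le(x-y)^2/(y(1-y))$.

Let $q=\prod_{j\notin\mathcal O}\inf_n(1-G_{j,n}(\mu_1))$, which is almost surely positive. Let $t_k$ be the first round $t$ with $\min_{i\in\mathcal O}n_i(t)\ge2^k$. It is finite by Lemma~\ref{lem:ratio}. For $k\ge k_0$, $t\ge t_k$ and $i\in\mathcal O$, arm $i$ is played if its sample alone exceeds $y_k$. Thus
\begin{equation}\label{eq:tie}
\pi_{t,i}\ge cq\exp\big(-CA_k^2\,n_i(t)\,2^{-k}\big).
\end{equation}

In every round of $[t_k,t_{k+1})$, some optimal arm has fewer than $2^{k+1}$ accruals. So Lemma~\ref{lem:repeat} gives $\E_Y[t_{k+1}-t_k]\le Cq^{-N}2^ke^{C'A_k^2}$ for $k\ge k_0$ and a constant $C'$. By a union bound, with probability at least $1-Ce^{-cu}$ we have $C'A_k^2\le u+(r-k)/4$ for all $k<r$, uniformly in $r$. On that event $\sum_{k<r}2^ke^{C'A_k^2}\le Ce^u2^r$. Markov's inequality, applied given $Y$, now shows that the sequence $t_r/2^r$ is tight.

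For a small constant $\eta>0$ and a large $T$, choose $r$ with $\eta T\le2^r<2\eta T$. The event
\[
\{t_r\le T/2,\quad r\ge k_0,\quad A_r\le1/\eta,\quad q\ge\eta\}
\]
then has probability at least $1/2$, and it belongs to $\F_{\lceil T/2\rceil}$. On this event, (\ref{eq:tie}) gives $\pi_{t,1},\pi_{t,2}\ge p$ for all $T/2\le t\le T$, where $p>0$ does not depend on $T$.

Take any $t$ with $T/2+N<t\le T$. Given the event, with probability at least $p^{N+1}\PP(d_{t,1}\ge2)$, arm $2$ is played in rounds $t-N,\dots,t-1$, arm $1$ is played in round $t$, and $d_{t,1}\ge2$. Round $t$ then fails to accrue. Hence $\E U_T\ge cT$, and the theorem follows from (\ref{eq:regret}).
\end{proof}

\section{Conclusion}

We have determined how impairment affects Thompson sampling on a fixed instance. With a unique optimal arm, the regret is polynomial exactly when some suboptimal arm cannot accrue on an isolated play, or the optimal arm needs more than $\rho$ recent plays. We found the exact order in all of these cases, and the leading constant for almost all means when the first effect dominates. Tied optimal arms lead to linear regret.

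We have not determined the exact order in the polylogarithmic case $\alpha=0$. Nor have we settled whether $R_T/T^\alpha$ converges when an arm is arithmetic or when $d_1\ge\rho\max_{j\ge2}d_j$. It would also be useful to have bounds that are uniform in the gaps, which would give the order of the Bayesian regret.

\begin{thebibliography}{19}

\bibitem[Agrawal and Tulabandhula(2018)]{agrawal2018}
Priyank Agrawal and Theja Tulabandhula. Bandits with temporal stochastic constraints. arXiv:1811.09026, 2018.

\bibitem[Agrawal and Tulabandhula(2020)]{agrawal2020}
Priyank Agrawal and Theja Tulabandhula. Learning by repetition: Stochastic multi-armed bandits under priming effect. In \emph{Uncertainty in Artificial Intelligence}, 2020.

\bibitem[Agrawal and Goyal(2012)]{agrawal2012}
Shipra Agrawal and Navin Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. In \emph{Conference on Learning Theory}, 2012.

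\bibitem[Agrawal and Goyal(2013)]{agrawal2013}
Shipra Agrawal and Navin Goyal. Further optimal regret bounds for Thompson sampling. In \emph{Artificial Intelligence and Statistics}, 2013.

\bibitem[Bertoin and Yor(2002)]{bertoin2002}
Jean Bertoin and Marc Yor. The entrance laws of self-similar Markov processes and exponential functionals of L\'evy processes. \emph{Potential Analysis}, 17:389--400, 2002.

\bibitem[Boone(2023)]{boone2023}
Victor Boone. The sliding regret in stochastic bandits: Discriminating index and randomized policies. arXiv:2311.18437, 2023.

\bibitem[Fan and Glynn(2021)]{fan2021}
Lin Fan and Peter W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

\bibitem[Fan and Glynn(2022)]{fan2022}
Lin Fan and Peter W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

\bibitem[Feller(1971)]{feller1971}
William Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

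\bibitem[Guinet et~al.(2023)]{guinet2023}
Gauthier Guinet, Saurabh Amin, and Patrick Jaillet. Effective dimension in bandit problems under censorship. arXiv:2302.06916, 2023.

\bibitem[Harris(1960)]{harris1960}
Theodore E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem[Honda and Takemura(2014)]{honda2014}
Junya Honda and Akimichi Takemura. Optimality of Thompson sampling for Gaussian bandits depends on priors. In \emph{Artificial Intelligence and Statistics}, 2014.

\bibitem[Kaas and Buhrman(1980)]{kaas1980}
R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34:13--18, 1980.

\bibitem[Kalvit and Zeevi(2021)]{kalvit2021}
Anand Kalvit and Assaf Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. In \emph{Neural Information Processing Systems}, 2021.

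\bibitem[Kaufmann et~al.(2012)]{kaufmann2012}
Emilie Kaufmann, Nathaniel Korda, and R\'emi Munos. Thompson sampling: An asymptotically optimal finite-time analysis. In \emph{Algorithmic Learning Theory}, 2012.

\bibitem[Lai and Robbins(1985)]{lai1985}
Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\bibitem[Lai and Siegmund(1979)]{lai1979}
Tze Leung Lai and David Siegmund. A nonlinear renewal theory with applications to sequential analysis II. \emph{Annals of Statistics}, 7:60--76, 1979.

\bibitem[Malik et~al.(2023)]{malik2023}
Dhruv Malik, Conor Igoe, Yuanzhi Li, and Aarti Singh. Weighted tallying bandits: Overcoming intractability via repeated exposure optimality. arXiv:2305.02955, 2023.

\bibitem[Wu and Wager(2022)]{wu2022}
Han Wu and Stefan Wager. Thompson sampling with unrestricted delays. arXiv:2202.12431, 2022.

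\end{thebibliography}
\end{document}
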